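\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nin}{{n_{\mathrm{in}}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Differential Equation and Metric Space Scaling Limits of\\
Unshaped Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ReLU multilayer perceptron (MLP) of width $n$ at initialization, the correlation $\rho_\ell$ between two inputs tends to one as the layer $\ell$ grows.
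Li and Nica described $q_\ell=\ell^2(1-\rho_\ell)$ on the time scale $t=\ell/n$ by a stochastic differential equation (SDE).
Their result excludes a singularity at $t=0$, and so does not determine the law of the limit at any time.
In this article, we strengthen it in two ways.
\begin{itemize}
\item Firstly, for any finite number of inputs, the matrix of rescaled correlations converges, down to $t=0$, to the unique solution of a matrix SDE that enters from the singularity. The same limit holds for leaky ReLUs and for every shaping exponent $p<\frac12$.
\item Secondly, the normalized features of an entire data distribution converge, after rescaling, to a random metric measure space that does not depend on the distribution. This space has infinite Hausdorff dimension, and its covariance eigenvalues almost surely satisfy $\lambda_k=k^{-2}\exp(O(\sqrt{\log k}))$.
\end{itemize}
Thus, when depth is proportional to width, the collapsed representation has a universal geometry with an inverse square spectrum.
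\end{abstract}

\section{Introduction}

\citet{li2022} proved that the feature covariance of an MLP with depth proportional to its width $n$ follows an SDE, provided that the activation is \emph{shaped} to be within $n^{-p}$ of the identity with $p=\frac12$.
For ReLU-like activations with $p<\frac12$, including the ordinary ReLU, all correlations collapse to one instead.

\citet{li2024} found a diffusion inside this collapse.
For two inputs of a ReLU network, their Theorem 4.1 gives an SDE for
\begin{equation}
q_\ell=\ell^2(1-\rho_\ell),\qquad \ell=\lfloor tn\rfloor,\qquad t\ge t_0>0 .
\end{equation}
The drift contains a factor $1/t$, and they leave open both the control of this singularity and the choice of initial condition.
Until these are settled, the law at time $t_0$ is unknown, and so is its dependence on the inputs.
Moreover, a single pair says little about a data set.
The spectrum of the feature covariance, for instance, depends on all pairs jointly.

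We settle both questions, and then pass from two inputs to infinitely many.
\begin{itemize}
\item Firstly, Theorem~\ref{thm:sde} gives the joint limit for $m$ inputs on the whole interval $t\ge0$. The initial condition is forced: the inputs start as a regular simplex, with $q_{0+}=9\pi^2/2$ for the ReLU. Each entry is an explicit functional of a Brownian motion. After a change of units, the limit is the same throughout the collapsing range $0\le p<\frac12$.
\item Secondly, Theorem~\ref{thm:space} gives the limit of the image of a data distribution. Every fixed atomless distribution has the same limit, whether it lives on a circle or fills a high dimensional sphere. We determine the dimension of this limit and the decay exponent of its spectrum.
\end{itemize}

After a review of the literature, Section~\ref{sec:background} fixes notation and recalls the theorem that we improve.
Section~\ref{sec:sde} treats finitely many inputs, and Section~\ref{sec:space} treats data distributions.
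The appendices state two results from the literature and prove two technical lemmas.

\subsection{Related Work}

At infinite width, the ReLU correlation is an iterate of the kernel of \citet{cho2009}, and \citet{hayou2019} showed that $q_\ell\to9\pi^2/2$.
At finite width, \citet{jakub2023} expanded the one-layer update of the angle.
\citet{matzberger2026} recently studied depths $\ell=o(n)$, where they recover the infinite-width angle for antipodal inputs.
In the physics literature, \citet{tamai2023} proposed finite-size scaling laws for the mean decorrelation, and \citet{caesar2026} computed the drift and variance of the log distance between two nearby inputs, viewed as a random walk.
The corresponding log-normal limit for gradients is due to \citet{hanin2020}.
For unshaped correlations at proportional depth, the closest result remains that of \citet{li2024}.

On the spectral side, \citet{fan2020} treat fixed depth with width proportional to the sample size, and \citet{paquette2026} show that polynomial random features inherit a power law exponent from their inputs.
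Our exponent is instead created by the network.
Closest to our analysis is the work of \citet{li2026} on \emph{linear} networks at proportional depth, which derives an eigenvalue SDE, the law of the log determinant, and a Burgers equation.
The quadratic term in Lemma~\ref{lm:logdet} is the one behind their Burgers equation.
What is new here is its balance with the nonlinear drift.

Several of our tools are classical.
Linear random recursions were approximated by integrals of geometric Brownian motion by \citet{dufresne1989}, and the laws of these integrals were computed by \citet{yor1992}.
Lemma~\ref{lm:cubic} is a quantitative form of the conditional positive definiteness of the kernel $|y-y'|^3$ \citep{micchelli1986}.
The idea of bounding such matrices through the minimal separation and a Fourier transform comes from \citet{narcowich1991}.

\section{Background on Unshaped Networks}
\label{sec:background}

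\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Notation}&\textbf{Description}&\textbf{Notation}&\textbf{Description}\\
\midrule
$n$, $m$ & Width, number of inputs & $e=\alpha\beta$ & A pair of inputs, $\alpha<\beta$\\
$\kappa$ & Strength of the nonlinearity & $h$ & Time step of one layer\\
$u_\ell(x)$ & Normalized features & $r^e_\ell$ & Distance $\sqrt{2(1-\rho^e_\ell)}$\\
$Q^{n,e}_\ell$ & $(\kappa\ell r^e_\ell)^2=2\kappa^2q^e_\ell$ & $D_t=Q_t/t^2$ & Limiting squared distances\\
$G$ & Centered Gram matrix & $\lambda_k$ & $k$-th largest eigenvalue\\
\bottomrule
\end{tabular}
\caption{Notation}
\end{table}

Let $\varphi_s(x)=s_+\max(x,0)+s_-\min(x,0)$, with distinct slopes $s_\pm\ge0$.
Correlations do not change when the activation or an input is multiplied by a positive constant.
We therefore take the inputs to be unit vectors in $\bR^{\nin}$, and we assume $s_+^2+s_-^2=2$.
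The network is
\begin{equation}
z_1(x)=W_0x,\qquad z_{\ell+1}(x)=\frac1{\sqrt n}W_\ell\,\varphi_s(z_\ell(x)),\qquad
u_\ell(x)=\frac{\varphi_s(z_\ell(x))}{|\varphi_s(z_\ell(x))|},
\end{equation}
where $W_0\in\bR^{n\times\nin}$ and $W_\ell\in\bR^{n\times n}$ have independent $N(0,1)$ entries.
We set $u_0(x)=x$, and we let $u_\ell(x)$ be a fixed unit vector if the denominator vanishes.
For inputs $x^1,\dots,x^m$ and a pair $e=\alpha\beta$, put
\begin{equation}
\rho^e_\ell=\langle u_\ell(x^\alpha),u_\ell(x^\beta)\rangle,\qquad
r^e_\ell=|u_\ell(x^\alpha)-u_\ell(x^\beta)|,\qquad q^e_\ell=\ell^2(1-\rho^e_\ell).
\end{equation}
The slopes, the inputs and $\nin$ may all depend on $n$.
The activation enters our results through
\begin{equation}
\kappa=\frac{(s_+-s_-)^2}{6\pi}\in\Big(0,\frac1{3\pi}\Big],\qquad
h=\frac{s_+^4+s_-^4}{2n}\in\Big[\frac1n,\frac2n\Big].
\end{equation}
The ReLU has $\kappa=1/(3\pi)$ and $h=2/n$.
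Shaped slopes proportional to $1+c_\pm n^{-p}$, with $c_+\ne c_-$, have $\kappa\asymp n^{-2p}$.
For these, $\kappa n\to\infty$ exactly when $p<\frac12$.

\subsection{SDE Limit away from the Singularity}

\begin{theorem}[Theorem 4.1 of \citet{li2024}, Informal]
\label{thm:old}
For the ReLU, two inputs and $t_0>0$, the process $(q_{\lfloor tn\rfloor})_{t\ge t_0}$ is described as $n\to\infty$ by a solution of
\begin{equation}
\label{eq:old}
dq_t=2q_t\left(\frac{1-\frac{\sqrt2}{3\pi}q_t^{1/2}}{t}+1\right)dt+2\sqrt2\,q_t\,dB_t .
\end{equation}
\end{theorem}

The last term in the parentheses is printed there as $-1$.
Our proof, which does not use Theorem~\ref{thm:old}, gives $+1$.
This is also the sign that leads, by It\^o's formula, to the equation for $\log q_t$ simulated in that paper.

\subsection{Distance Matrices}

Let $\mathcal E_m$ be the set of matrices $D^{\alpha\beta}=|y^\alpha-y^\beta|^2$, where $y^1,\dots,y^m$ are distinct points of a Euclidean space.
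With $v_{\alpha\beta}=(y^\alpha-y^\beta)/|y^\alpha-y^\beta|$, define a matrix indexed by pairs:
\begin{equation}
\Gamma(D)_{ef}=\frac{1+\langle v_e,v_f\rangle^2}{2},\qquad
\langle v_{\alpha\beta},v_{\gamma\delta}\rangle
=\frac{D^{\alpha\delta}+D^{\beta\gamma}-D^{\alpha\gamma}-D^{\beta\delta}}{2\sqrt{D^{\alpha\beta}D^{\gamma\delta}}}.
\end{equation}
It is positive semidefinite with unit diagonal, continuous in $D$, and invariant under scaling of $D$.
Let $P$ be the orthogonal projection onto $\one^\perp\subset\bR^m$.
We use two operators on $\one^\perp$,
\begin{equation}
G=-\frac1{2m}PDP,\qquad J=\frac1mP\big[(D^{\alpha\beta})^{3/2}\big]_{\alpha,\beta}P .
\end{equation}
Here $mG$ is the Gram matrix of the centered points.
Hence $G$ has the same nonzero eigenvalues as their empirical covariance, and $G\succ0$ exactly when they are affinely independent.
Since $D$ has zero diagonal,
\begin{equation}
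\label{eq:traces}
\Tr G=\frac1{2m^2}\sum_{\alpha,\beta}D^{\alpha\beta},\qquad \Tr J\le0 .
\end{equation}

\section{An SDE for Many Inputs from the Singularity}
\label{sec:sde}

We first describe the idea informally.
One layer changes a small distance $r$ in two ways.
The nonlinearity reduces it to about $r-\kappa r^2$, and the finite width multiplies it by a random factor $\ee^{-\zeta}$.
For the reciprocal distance, both operations are affine:
\begin{equation}
\frac1{r_{\ell+1}}\approx \ee^{\zeta_\ell}\Big(\frac1{r_\ell}+\kappa\Big).
\end{equation}
Solving this recursion writes $1/(\kappa\ell r_\ell)$ as an average of exponentials of the accumulated noise, and an average has no singularity at time zero.
For several inputs, the covariance of the noises depends on the distances.
We will therefore regard the noise itself as the unknown.
It solves a path dependent equation whose coefficients are locally Lipschitz, even at $t=0$.

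\subsection{Precise Results}

Let $\cW$ be a standard Brownian motion in $\bR^{\binom m2}$, and consider
\begin{equation}
\label{eq:Q}
dQ^e_t=Q^e_t\left(\frac{2(1-\sqrt{Q^e_t})}{t}+1\right)dt-2Q^e_t\,dB^e_t,\qquad
B_t=\int_0^t\Gamma(Q_s)^{1/2}\,d\cW_s .
\end{equation}
Each $B^e$ is a standard Brownian motion.
In terms of $D_t=Q_t/t^2$, the equation is autonomous:
\begin{equation}
\label{eq:D}
dD^e_t=\big(D^e_t-2(D^e_t)^{3/2}\big)\,dt-2D^e_t\,dB^e_t .
\end{equation}
An \emph{entrance solution} is a continuous adapted $\mathcal E_m$-valued solution on $(0,\infty)$ such that $D^e_t\to\infty$ as $t\downarrow0$ for every $e$.
No value of $Q_{0+}$ is prescribed.

\begin{theorem}[Rescaled Correlation Matrix]
\label{thm:sde}
Fix $m\ge2$.
\begin{enumerate}
\item[(i)] An entrance solution exists. It is a strong solution, and it is unique both pathwise and in law. It satisfies
\begin{equation}
\label{eq:explicit}
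(Q^e_t)^{-1/2}=\frac1t\int_0^t\exp\Big(B^e_t-B^e_s+\frac{t-s}2\Big)\,ds ,
\end{equation}
and so it extends continuously to $t=0$ with $Q_0^e=1$.
\item[(ii)] Suppose that $\kappa n\min_er^e_0\to\infty$. Let $\ell_n=o(n)$ be any integers with $\kappa\ell_n\min_e r^e_0\to\infty$, and let $Q^{n,e}_\ell=2\kappa^2q^e_\ell$. Then
\begin{equation}
\big(Q^n_{\ell_n\vee\lfloor t/h\rfloor}\big)_{t\ge0}\longrightarrow(Q_t)_{t\ge0}
\end{equation}
in distribution, in the Skorohod topology on $[0,\infty)$.
\end{enumerate}
\end{theorem}

Some initial layers have to be skipped, because $q_\ell=0$ at $\ell=0$ by definition.
For the ReLU and fixed distinct inputs, $\ell_n$ may diverge arbitrarily slowly.
In that case each entry of $q_t=\frac{9\pi^2}2Q_{2t}$ solves \eqref{eq:old} with $q_{0+}=9\pi^2/2$.
Reversing time in \eqref{eq:explicit} gives the limit law
\begin{equation}
\frac{3\pi}{n\,r^e_{\lfloor Tn\rfloor}}\xrightarrow{d}\int_0^T\exp(\sqrt2B_s+s)\,ds ,
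\end{equation}
with $B$ a standard Brownian motion.

\subsection{Full Derivation}

We begin with a computation that is used again in Section~\ref{sec:space}.
Write $G_t$ and $J_t$ for the operators associated with $D_t$.

\begin{lemma}[Log Determinant]
\label{lm:logdet}
Let $D$ solve \eqref{eq:D}, and let $\lambda\ge0$.
While $G_t+\lambda\succ0$, set $A=(G_t+\lambda)^{-1}$, $N=\Tr(AG_t)$ and $N'=\Tr((AG_t)^2)\le N^2$. Then
\begin{equation}
d\log\det(G_t+\lambda)=\Big(N+\Tr(AJ_t)-\frac12N^2-\frac32N'\Big)dt+dM_t ,
\end{equation}
where $M$ is a local martingale with $d\langle M\rangle_t=2(N^2+N')\,dt$.
\end{lemma}

\begin{proof}
The drift of $G$ is $G+J$.
For $e=\alpha\beta$, let $b_e\in\one^\perp$ be the difference of the $\alpha$-th and $\beta$-th coordinate vectors.
Then $D^e=m\,b_e^\top Gb_e$, and
\[
d\langle D^e,D^f\rangle=4D^eD^f\Gamma_{ef}\,dt
=2m^2\big[(b_e^\top Gb_e)(b_f^\top Gb_f)+(b_e^\top Gb_f)^2\big]dt .
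\]
The $b_eb_e^\top$ form a basis of the symmetric operators on $\one^\perp$.
Hence, in an orthonormal basis of $\one^\perp$,
\[
d\langle G_{ij},G_{kl}\rangle=(2G_{ij}G_{kl}+G_{ik}G_{jl}+G_{il}G_{jk})\,dt .
\]
Now substitute into It\^o's formula, $d\log\det(G+\lambda)=\Tr(A\,dG)-\frac12\sum A_{li}A_{jk}\,d\langle G_{ij},G_{kl}\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
\textbf{Step 1: the explicit formula.}
Take an entrance solution, fix $e$, and let $Y=(D^e)^{-1/2}$ and $S_t=B^e_t+t/2$.
By It\^o's formula, $dY=(1+Y)\,dt+Y\,dB^e$.
Therefore
\[
Y_t=\ee^{S_t-S_{t_0}}Y_{t_0}+\int_{t_0}^t\ee^{S_t-S_s}\,ds,\qquad 0<t_0<t .
\]
Letting $t_0\downarrow0$ gives \eqref{eq:explicit}.

\textbf{Step 2: the points stay affinely independent.}
As $t\downarrow 0$, $Q_t$ tends to the distance matrix of a regular simplex, so $G_t\succ0$ for all small $t$.
Start from a rational time at which $G\succ0$, and apply Lemma~\ref{lm:logdet} with $\lambda=0$.
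Then $N=N'=m-1$, so $\langle M\rangle$ grows at a constant rate.
Lemma~\ref{lm:cubic} gives $\Tr(G_t^{-1}J_t)\ge-(m-1)\Lambda(D_t)$, and $\Lambda(D_t)$ is continuous on $(0,\infty)$.
Thus $\log\det G_t$ cannot tend to $-\infty$ in finite time.
Almost surely, $G_t\succ0$ for all $t>0$.

\textbf{Step 3: uniqueness.}
Put $Z^e_t=-\frac12\log Q^e_t$.
By \eqref{eq:explicit}, $Z=\Psi(B)$, where coordinatewise
\[
\Psi(B)_t=\log\int_0^1\exp\big(B_t-B_{vt}+(1-v)t/2\big)\,dv,\qquad
|\Psi(B)_t-\Psi(B')_t|\le2\sup_{s\le t}|B_s-B'_s| .
\]
Let $\mathcal O\subset\bR^{\binom m2}$ be the open set of $z$ for which the entries of $\exp(-2z)$ are the squared distances of affinely independent points.
By Step 2, $Z$ is a continuous path in $\mathcal O$ on $[0,\infty)$.
For such points the matrices $v_ev_e^\top$ are linearly independent, and their Gram matrix is $[\langle v_e,v_f\rangle^2]$.
So $\Gamma\succ0$, and $\sigma(z)=\Gamma(\exp(-2z))^{1/2}$ is smooth on $\mathcal O$.
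The noise satisfies
\begin{equation}
\label{eq:noise}
dB_t=\sigma(\Psi(B)_t)\,d\cW_t,\qquad B_0=0 .
\end{equation}
Given a compact set in $\mathcal O$ containing $0$, modify $\sigma$ outside it to be bounded and globally Lipschitz.
The coefficient in \eqref{eq:noise} is then Lipschitz in the supremum norm of the past, so the modified equation has a unique strong solution \citep[Theorem IX.2.1]{revuz1999}.
By the inequalities of Doob and Gronwall, $B$ agrees with that solution until $Z$ leaves the compact set.
These exit times tend to infinity as the compact sets exhaust $\mathcal O$.
Hence $B$, and with it $Q$, is a fixed adapted functional of $\cW$.
This proves (i) except for existence.

\textbf{Step 4: an exact formula for the network.}
Fix $T>0$. Constants may now depend on $m$ and $T$.
By homogeneity, $u_{\ell+1}$ is the normalization of $\varphi_s(W_\ell u_\ell)$.
We can thus apply Lemma~\ref{lm:layer} to each step $\ell\to\ell+1$, conditionally on the past $\mathcal F_\ell$.
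Let $\tau$ be the first $\ell$ at which the good event of that lemma fails, so that $\bP(\tau\le T/h)\le Cn\ee^{-cn}$.
Let $\zeta^e_\ell$ be the variables given by the lemma, with $\zeta^e_\ell=0$ for $\ell\ge\tau$, and set
\[
S^{n,e}_\ell=\sum_{j<\ell}\zeta^e_j,\qquad S^*=\max_e\max_{\ell\le T/h}|S^{n,e}_\ell| .
\]
The increments have conditional mean $O(h)$ and conditional fourth moment $O(h^2)$.
Burkholder's inequality gives $\bE|S^n_\ell-S^n_k|^4\le Ch^2(\ell-k)^2$ for $k,\ell\le T/h$.
So $S^n_{\lfloor t/h\rfloor}$ is tight, with continuous limit points.
The increments are also bounded, which gives $\bE[\exp(p\zeta^e_\ell)\mid\mathcal F_\ell]\le1+C_ph$ for every real $p$.
By the maximal inequality for the supermartingales $\exp(pS^{n,e}_\ell-C_ph\ell)$, every moment of $\ee^{S^*}$ is bounded, uniformly in $n$ and the inputs.

Iterating \eqref{eq:onestep} and omitting the index $e$, we obtain for $1\le\ell\le\tau$
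\begin{equation}
\label{eq:discrete}
(Q^n_\ell)^{-1/2}=\frac1{\kappa\ell r_\ell}
=\frac{\ee^{S^n_\ell}}{\kappa\ell r_0}+\frac1\ell\sum_{j<\ell}\ee^{S^n_\ell-S^n_j}\chi(r_j).
\end{equation}
Since $\chi\ge c$ and $r_0\le2$, it follows for $1\le\ell\le\tau\wedge(T/h)$ that
\begin{equation}
\label{eq:apriori}
\max_er^e_\ell\le\frac{C\ee^{2S^*}}{\kappa\ell},\qquad
\frac1\ell\sum_{j<\ell}\max_e(r^e_j)^{1/2}\le\frac{C\ee^{S^*}}{\sqrt{\kappa\ell}} .
\end{equation}
Using $|\chi(r)-1|\le Cr^{1/2}$ in \eqref{eq:discrete}, we conclude that in the same range
\begin{equation}
\label{eq:average}
\left|(Q^n_\ell)^{-1/2}-\int_0^1\exp\big(S^n_\ell-S^n_{\lfloor v\ell\rfloor}\big)\,dv\right|
\le C\ee^{3S^*}\Big(\frac1{\kappa\ell r_0}+\frac1{\sqrt{\kappa\ell}}\Big).
\end{equation}

\textbf{Step 5: identification of the limit.}
Take a subsequence along which $S^n_{\lfloor t/h\rfloor}$ converges in distribution to some $S$.
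The right side of \eqref{eq:average} tends to zero in probability, uniformly over $\ell\ge\ell_n$, and $h\ell_n\to0$.
Hence the process in (ii) converges, jointly with $S^n$, to the continuous process $Q$ defined by
\[
(Q^e_t)^{-1/2}=\int_0^1\exp(S^e_t-S^e_{vt})\,dv .
\]
Each $Q_t$ is a limit of Euclidean squared distance matrices and has positive off-diagonal entries, so $Q_t\in\mathcal E_m$.

Write $S^n$ as the sum of a martingale $M^n$ and a predictable part.
By \eqref{eq:apriori}, on the event $\tau>T/h$ the errors in \eqref{eq:moments} sum over $\ell<T/h$ to at most $C\ee^{S^*}(\kappa n)^{-1/2}$.
This tends to zero in probability.
So the predictable part converges to $t/2$, and $M^n$ converges to $B_t:=S_t-t/2$.
Likewise, the predictable covariation $\langle M^{n,e},M^{n,f}\rangle$ converges jointly to $\int_0^t\Gamma(Q_s)_{ef}\,ds$.
Here we use that $\Gamma$ is bounded, continuous and scale invariant, and that the first $\ell_n$ layers contribute $O(h\ell_n)$.

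The martingales $M^{n,e}$ and $M^{n,e}M^{n,f}-\langle M^{n,e},M^{n,f}\rangle$ are bounded in $L^2$ up to time $T$, so their limits are martingales.
Thus $B$ is a continuous martingale with covariation $\int_0^t\Gamma(Q_s)\,ds$.
On an extension of the probability space, it can be written as $\int_0^t\Gamma(Q_s)^{1/2}d\cW_s$.
By construction $Q$ satisfies \eqref{eq:explicit}, and It\^o's formula shows that it is an entrance solution.
Taking the ReLU with orthonormal inputs proves existence.
By Step 3, all subsequential limits have the same law, which proves (ii).
\end{proof}

\begin{remark}
The separation hypothesis in (ii) is sharp.
For $m=2$ we have $\Gamma=1$, and the convergence of $S^n$ uses only $\kappa n\to\infty$.
If $h/(\kappa r_0)\to y>0$, then \eqref{eq:discrete} shows that the limit \eqref{eq:explicit} gains the positive term $y\,\ee^{S_t}/t$, which changes its law.
\end{remark}

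\section{A Limit for the Entire Data Distribution}
\label{sec:space}

Again we start with a heuristic.
In Lemma~\ref{lm:logdet}, the quantity $N=\sum_k\lambda_k/(\lambda_k+\lambda)$ is a smoothed count of the eigenvalues above $\lambda$.
Multiplication by random matrices destroys small directions, and contributes $-\frac12N^2$ to the drift.
The nonlinearity creates new directions, and contributes $\Tr(AJ)$, which is roughly $1/\lambda$.
Both terms are far larger than the log determinant that they drive, so they must balance:
\begin{equation}
N^2\approx\frac1\lambda,\qquad\text{that is,}\qquad\lambda_k\approx k^{-2}.
\end{equation}
The same estimate is what allows a limit space to exist.
At time zero, infinitely many inputs form an infinite regular simplex, which cannot be an iid sample from a separable metric space.
The spectral bound will show that no such component survives at positive times.

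\subsection{Precise Results}

Let $\nu_n$ be a probability measure on the unit sphere of $\bR^{\nin}$.
Given the weights, let $\mu^n_t$ be the law of $\frac\kappa h\,u_{\lfloor t/h\rfloor}(x)$ for $x\sim\nu_n$.
For a probability measure $\mu$ on a Hilbert space, $\lambda_k(\mu)$ denotes the $k$-th largest eigenvalue of its covariance operator.
The Gromov--Prokhorov topology is recalled in Appendix~\ref{app:mm}.

\begin{theorem}[Universal Feature Space]
\label{thm:space}
For each $t>0$ there is a random probability measure $\mu_t$ on a separable Hilbert space $H$, with law depending only on $t$, such that the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\kappa n|x-x'|\to\infty$ in probability for independent $x,x'\sim\nu_n$. Then $(\bR^n,\mu^n_t)\to(H,\mu_t)$ in distribution in the Gromov--Prokhorov topology. Moreover, for each $k$, $(\lambda_i(\mu^n_t))_{i\le k}\to(\lambda_i(\mu_t))_{i\le k}$ in distribution.
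\item[(ii)] Almost surely, every Borel set of positive $\mu_t$-measure has infinite Hausdorff dimension.
\item[(iii)] There is a constant $C_t$ such that, almost surely, for all sufficiently large $k$,
\begin{equation}
\ee^{-C_t\sqrt{\log k}}\le k^2\lambda_k(\mu_t)\le\ee^{C_t\sqrt{\log k}} .
\end{equation}
\end{enumerate}
\end{theorem}

When $\kappa n\to\infty$, the hypothesis in (i) holds for every fixed atomless distribution.
It also holds for the empirical measure of $m_n$ inputs whose mutual distances are much larger than $1/(\kappa n)$, where $m_n\to\infty$ at any rate.

\subsection{Full Derivation}

We first prove the inverse square law for the SDE with $m$ inputs.

\begin{proposition}[Spectrum for $m$ Inputs]
\label{prop:spectrum}
Fix $t>0$. There is a constant $C_t$ such that, for all large $m$, with probability at least $1-1/m$ the entrance solution satisfies
\begin{equation}
k^2\lambda_k(G_t)\le\ee^{C_t\sqrt{\log m}}\quad\text{for all }k<m,\qquad
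k^2\lambda_k(G_t)\ge\ee^{-C_t\sqrt{\log m}}\quad\text{for all }k\le\sqrt m .
\end{equation}
\end{proposition}

\begin{proof}
For an integer $1\le j\le m$, take $\lambda=j^{-2}$ in Lemma~\ref{lm:logdet}, and put $L_s=\log\det(I+j^2G_s)>0$.
On $[t/2,t]$ we have $d\log L=b\,ds+d\widetilde M$, where $\widetilde M_{t/2}=0$ and
\begin{equation}
\label{eq:logL}
b=\frac{N+\Tr(AJ)-\frac12N^2-\frac32N'}{L}-\frac{N^2+N'}{L^2}.
\end{equation}
For $y\ge0$ we have $\frac y{1+y}\le\log(1+y)\le\frac y{1+y}(1+\log(1+y))$, and therefore
\begin{equation}
\label{eq:NL}
N\le L\le N\big(1+\log(1+m^2\Tr G)\big).
\end{equation}
In particular, $d\langle\widetilde M\rangle\le4\,ds$.

\textbf{Step 1: a good event.}
Consider the $B^e$ on $[0,t]$, together with the $\widetilde M$ for all $j$.
These are at most $m^2$ continuous martingales, each with quadratic variation at most $2t$.
By the exponential martingale inequality, all of them are bounded in absolute value by $4\sqrt{t\log m}$, with probability at least $1-2m^{-2}$.
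The rest of the proof is deterministic on this event.

By \eqref{eq:explicit}, $|\log D^e_s|\le C\sqrt{\log m}$ for all $e$ and $s\in[t/2,t]$, where $C$ depends only on $t$.
Let $w=\exp(C'\sqrt{\log m})$, with $C'$ large in terms of $t$.
Let $\Lambda$ and $\epsilon$ be as in Lemma~\ref{lm:cubic}.
For large $m$, \eqref{eq:traces} and \eqref{eq:NL} show that throughout $[t/2,t]$,
\begin{equation}
\label{eq:w}
w^{-1}\le\Tr G\le w,\qquad\Lambda\le w,\qquad\epsilon\ge w^{-1},\qquad L\le wN,\qquad\frac1{2w}\le L\le m^2w .
\end{equation}
The last bounds come from $\log(1+\Tr G)\le L\le j^2\Tr G$.
In addition, each $\widetilde M$ has oscillation at most $\log w$.

\textbf{Step 2: the nonlinear term.}
Write $\Tr(AJ)=\Tr(A(J+\Lambda G))-\Lambda N$.
Lemma~\ref{lm:cubic} gives $J+\Lambda G\succeq\frac\epsilon mI$, and \eqref{eq:traces} gives $\Tr(J+\Lambda G)\le w^2$.
Since $0\prec A\preceq j^2I$ and $\Tr A=j^2(m-1-N)$, we obtain
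\begin{equation}
\label{eq:flux}
\frac{j^2}{w}\cdot\frac{m-1-N}m-wN\le\Tr(AJ)\le w^2j^2 .
\end{equation}

\textbf{Step 3: the balance.}
If $L\ge w^3j$, then $N\ge w^2j$, so $N+\Tr(AJ)\le2N^2/w^2\le N^2/4$.
Hence
\[
b\le-\frac{N^2}{4L}\le-\frac N{4w}\le-\frac w4 .
\]
If $L\le w^{-3}j$, then $N\le m/4$.
By \eqref{eq:flux}, the first numerator in \eqref{eq:logL} is then at least $j^2/(2w)-wL-2L^2\ge j^2/(4w)$.
Hence
\[
b\ge\frac{jw^2}4-2\ge\frac w4 .
\]
If either condition held on all of $[t/2,t]$, then $\log L$ would change by at least $wt/8-\log w$.
For large $m$ this exceeds $\log(2m^2w^2)$, contradicting \eqref{eq:w}.
So there is a last time in $[t/2,t]$ at which $L\le w^3j$.
After it the drift is negative, and $\log L$ can rise by at most $\log w$.
The same argument applies from below. Therefore
\begin{equation}
\label{eq:Lbounds}
w^{-4}j\le\sum_k\log\big(1+j^2\lambda_k(G_t)\big)\le w^4j,\qquad1\le j\le m .
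\end{equation}

\textbf{Step 4: the eigenvalues.}
Write $\lambda_k=\lambda_k(G_t)$.
If $k\ge w^4$, take $j=\lfloor k/w^4\rfloor$ in \eqref{eq:Lbounds}.
Then $\log(1+j^2\lambda_k)\le1$, so $\lambda_k\le2/j^2\le w^9k^{-2}$.
If $k<w^4$, the same bound follows from $\lambda_k\le w$.

For $k\le\sqrt m$, take $j=\lceil2w^5k\rceil$, which is at most $m$ for large $m$.
Then $N\ge L_t/w\ge2k$, while $N\le k+j^2\sum_{i>k}\lambda_i$. Consequently,
\[
\frac1{9w^{10}k}\le\frac k{j^2}\le\sum_{i>k}\lambda_i
\le\int_0^\infty\min(\lambda_k,w^9y^{-2})\,dy=2\sqrt{w^9\lambda_k}.
\]
This gives $\lambda_k\ge w^{-30}k^{-2}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
\textbf{Construction.}
By Theorem~\ref{thm:sde}(ii), the laws of $D_t$ are consistent in $m$ and invariant under relabeling of the inputs.
They define an infinite exchangeable array $(D^{\alpha\beta})_{\alpha,\beta\ge0}$.
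Apply Theorem~\ref{thm:ds} to the positive semidefinite array
\[
R^{\alpha\beta}=\tfrac12(D^{0\alpha}+D^{0\beta}-D^{\alpha\beta}),\qquad\alpha,\beta\ge1 .
\]
We may then assume that $R^{\alpha\beta}=\langle y^\alpha,y^\beta\rangle+a_\alpha\delta_{\alpha\beta}$, where the pairs $(y^\alpha,a_\alpha)$ are conditionally iid.

We claim that $a_1=0$ almost surely.
The operator associated with the indices $1,\dots,m$ satisfies
\[
G^{(m)}=\tfrac1mPRP\succeq\tfrac1mP\operatorname{diag}(a_1,\dots,a_m)P .
\]
Suppose the claim fails.
By the conditional law of large numbers, there is then an $\eta>0$ such that, for all large $m$, with probability at least $\eta$ more than $\lceil\eta m\rceil$ of $a_1,\dots,a_m$ exceed $\eta$.
Testing on vectors in $\one^\perp$ supported on these indices gives $\lambda_{\lceil\eta m\rceil}(G^{(m)})\ge\eta/m$.
But Proposition~\ref{prop:spectrum} bounds this eigenvalue by $m^{-2+o(1)}$ with probability tending to one.
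This proves the claim.

Hence $D^{\alpha\beta}=|y^\alpha-y^\beta|^2$ for $\alpha,\beta\ge1$.
We let $\mu_t$ be the conditional law of $y^1$.
By \eqref{eq:explicit},
\begin{equation}
\label{eq:energy}
\bE\iint|y-y'|^{p}\,\mu_t(dy)\,\mu_t(dy')=\bE(D^{12}_t)^{p/2}<\infty\qquad\text{for all }p\in\bR .
\end{equation}

\textbf{A sampling bound.}
Let $y^1,\dots,y^m$ be iid from a measure $\mu$ on a Hilbert space, translated to have mean zero, with covariance $\Sigma$.
Their empirical covariance differs from $\Sigma$ by $\frac1m\sum_\alpha(y^\alpha\otimes y^\alpha-\Sigma)-\bar y\otimes\bar y$.
The expected Hilbert--Schmidt norm of this difference is at most $(\bE|y^1|^4/m)^{1/2}+\bE|y^1|^2/m$.
By the inequalities of Weyl and Jensen,
\begin{equation}
\label{eq:sampling}
\bE\sup_k|\lambda_k(G^{(m)})-\lambda_k(\mu)|\le2m^{-1/2}\big(\bE|y^1-y^2|^4\big)^{1/2},
\end{equation}
where finite spectra are padded with zeros.
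By conditioning, this also holds for random $\mu$.

\textbf{Proof of (i).}
Sample $m$ inputs from $\nu_n$.
There are constants $b_n\to\infty$ such that $\kappa n\min_er^e_0\ge b_n$ with probability tending to one.
Theorem~\ref{thm:sde}(ii) applies to every deterministic sequence of inputs satisfying this inequality, so the convergence at time $t$ is uniform over such inputs.
Thus the squared distance matrix of $m$ points sampled from $\mu^n_t$ converges in distribution to $D_t$.
Theorem~\ref{thm:gp} now gives the Gromov--Prokhorov convergence.

Next, $\bE(\frac\kappa hr^e_{\lfloor t/h\rfloor})^4$ is bounded, uniformly in the inputs and in large $n$.
On the event $\tau>t/h$, this follows from \eqref{eq:apriori} and the moments of $\ee^{S^*}$.
The complement contributes at most $Cn^5\ee^{-cn}$, and equal inputs contribute zero.
So the right side of \eqref{eq:sampling} is $O(m^{-1/2})$ for $\mu^n_t$, uniformly in $n$, and also for $\mu_t$.
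Letting $n\to\infty$ and then $m\to\infty$ proves the convergence of the eigenvalues.

\textbf{Proof of (ii).}
By \eqref{eq:energy}, almost surely $I_p(y)=\int|y-y'|^{-p}\mu_t(dy')$ is finite for $\mu_t$-almost every $y$ and every integer $p\ge1$.
A set of positive measure thus has a subset of positive measure on which $I_p\le C$ for some $C$.
Every ball of radius $r$ centered in this subset has measure at most $Cr^p$.
By the mass distribution principle, the dimension is at least $p$, and $p$ is arbitrary.

\textbf{Proof of (iii).}
Take $m=k^{10}$.
By \eqref{eq:sampling} and Markov's inequality, $|\lambda_k(G^{(m)})-\lambda_k(\mu_t)|\le k^{-3}$ outside an event of probability $O(k^{-2})$.
By Proposition~\ref{prop:spectrum}, $|\log(k^2\lambda_k(G^{(m)}))|\le C_t\sqrt{10\log k}$ outside an event of probability at most $k^{-10}$.
The Borel--Cantelli lemma completes the proof, after enlarging $C_t$.
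\end{proof}

\section{Discussion}

\textbf{Shaping below the Critical Rate.}
At proportional depth, all exponents $0\le p<\frac12$ produce the same geometry.
The exponent only sets its size, with $1-\rho$ of order $n^{4p-2}$.
The limit does not depend on the input correlations, in contrast to the covariance SDE at $p=\frac12$.

\textbf{Normalization and the Spectrum.}
By homogeneity, $\sqrt n\,u_\ell$ is also the hidden layer of a network with root mean square normalization after each activation.
Theorem~\ref{thm:space} describes these features once the last layer is centered and magnified.
Their covariance has a power law spectrum even when the data has none.
A power law observed in the features of a very deep network therefore need not reflect the data.

\textbf{Open Questions.}
Our results concern Gaussian weights without biases at initialization, and they give no rate of convergence in $n$.
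In particular, the inverse square law is proved with $n\to\infty$ before $k\to\infty$, and we do not determine how many eigenvalues of a finite network follow it.
We also leave open the exact size of the subpolynomial correction in Theorem~\ref{thm:space}(iii).

\begin{thebibliography}{99}\small

\bibitem[Caesar(2026)]{caesar2026}
A.~Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

\bibitem[Cho and Saul(2009)]{cho2009}
Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.

\bibitem[Depperschmidt et~al.(2011)]{dgp2011}
A.~Depperschmidt, A.~Greven and P.~Pfaffelhuber. Marked metric measure spaces. \emph{Electron. Commun. Probab.} 16:174--188, 2011.

\bibitem[Dovbysh and Sudakov(1982)]{dovbysh1982}
L.~N. Dovbysh and V.~N. Sudakov. On the Gram--de Finetti matrices. \emph{Zap. Nauchn. Sem. LOMI} 119:77--86, 1982.

\bibitem[Dufresne(1989)]{dufresne1989}
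D.~Dufresne. Weak convergence of random growth processes with applications to insurance. \emph{Insurance Math. Econom.} 8, 1989.

\bibitem[Fan and Wang(2020)]{fan2020}
Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.

\bibitem[Greven et~al.(2009)]{gpw2009}
A.~Greven, P.~Pfaffelhuber and A.~Winter. Convergence in distribution of random metric measure spaces ($\Lambda$-coalescent measure trees). \emph{Probab. Theory Related Fields} 145:285--322, 2009.

\bibitem[Hanin and Nica(2020)]{hanin2020}
B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376:287--322, 2020.

\bibitem[Hayou et~al.(2019)]{hayou2019}
S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.

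\bibitem[Jakub and Nica(2023)]{jakub2023}
C.~Jakub and M.~Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, J.~de~Dios~Pont, M.~Nica and D.~M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831, 2026.

\bibitem[Li and Nica(2024)]{li2024}
M.~Li and M.~Nica. Differential equation scaling limits of shaped and unshaped neural networks. \emph{TMLR}, 2024. arXiv:2310.12079.

\bibitem[Li et~al.(2022)]{li2022}
M.~Li, M.~Nica and D.~M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.

\bibitem[L\"ohr(2013)]{lohr2013}
W.~L\"ohr. Equivalence of Gromov--Prohorov- and Gromov's $\underline\Box_\lambda$-metric on the space of metric measure spaces. \emph{Electron. Commun. Probab.} 18(17):1--10, 2013.

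\bibitem[Matzberger and Prochno(2026)]{matzberger2026}
S.~Matzberger and J.~Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

\bibitem[Micchelli(1986)]{micchelli1986}
C.~A. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. \emph{Constr. Approx.} 2:11--22, 1986.

\bibitem[Narcowich and Ward(1991)]{narcowich1991}
F.~J. Narcowich and J.~D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory} 64:69--94, 1991.

\bibitem[Panchenko(2010)]{panchenko2010}
D.~Panchenko. On the Dovbysh--Sudakov representation result. \emph{Electron. Commun. Probab.} 15:330--338, 2010.

\bibitem[Paquette et~al.(2026)]{paquette2026}
E.~Paquette, K.~L. Xiao and Y.~Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.

\bibitem[Revuz and Yor(1999)]{revuz1999}
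D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Tamai et~al.(2023)]{tamai2023}
K.~Tamai, T.~Okubo, T.~V.~T. Duy, N.~Natori and S.~Todo. Universal scaling laws of absorbing phase transitions in artificial deep neural networks. arXiv:2307.02284, 2023.

\bibitem[Yor(1992)]{yor1992}
M.~Yor. On some exponential functionals of Brownian motion. \emph{Adv. Appl. Probab.} 24:509--531, 1992.

\end{thebibliography}

\appendix

\section{Background on Random Metric Measure Spaces}
\label{app:mm}

A metric measure space is a complete separable metric space with a Borel probability measure.
Two such spaces are identified if there is a measure preserving isometry between their supports.
The \textbf{Gromov--Prokhorov distance} between two spaces is the infimum of the Prokhorov distance between their measures, over all isometric embeddings into a common metric space.

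\begin{theorem}[\citealp{gpw2009,dgp2011,lohr2013}]
\label{thm:gp}
Let $\mathcal X^n$ and $\mathcal X$ be random metric measure spaces.
Then $\mathcal X^n\to\mathcal X$ in distribution in the Gromov--Prokhorov topology if and only if, for every $m$, the distance matrix of $m$ conditionally iid points of $\mathcal X^n$ converges in distribution to that of $\mathcal X$.
\end{theorem}

This criterion presupposes that the limiting distance matrices come from a space $\mathcal X$.
We construct that space from the following representation.

\begin{theorem}[\citealp{dovbysh1982,panchenko2010}]
\label{thm:ds}
Let $(R^{\alpha\beta})_{\alpha,\beta\ge1}$ be a random symmetric positive semidefinite array, whose law is invariant under simultaneous finite permutations of rows and columns.
Then it has the law of $(\langle y^\alpha,y^\beta\rangle+a_\alpha\delta_{\alpha\beta})_{\alpha,\beta\ge1}$, where the pairs $(y^\alpha,a_\alpha)$ are conditionally iid from a random probability measure on $H\times[0,\infty)$, and $H$ is a separable Hilbert space.
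\end{theorem}

\section{Technical Lemmas for Unshaped Activations}

\begin{lemma}[One Layer]
\label{lm:layer}
Let $u^1,\dots,u^m$ be distinct unit vectors with distances $r^e$.
Let $r_*=\max_er^e$, and let $\Gamma$ be evaluated at their squared distances.
Let $W$ have $n$ independent standard Gaussian rows, and put $X^\alpha=n^{-1/2}\varphi_s(Wu^\alpha)$.
There is an event $\Omega$, with $\bP(\Omega^c)\le C\ee^{-cn}$, on which all $X^\alpha\ne0$ and the distances $\tilde r^e$ between the vectors $X^\alpha/|X^\alpha|$ satisfy
\begin{equation}
\label{eq:onestep}
\frac1{\tilde r^e}=\exp(\zeta^e)\Big(\frac1{r^e}+\kappa\chi(r^e)\Big).
\end{equation}
Here $\chi$ is deterministic, with $\chi\ge c$ and $|\chi(r)-1|\le Cr$.
The variables $\zeta^e$ vanish off $\Omega$ and satisfy $|\zeta^e|\le C$, $\bE(\zeta^e)^4\le Ch^2$ and
\begin{equation}
\label{eq:moments}
\big|\bE\zeta^e-h/2\big|+\big|\bE\zeta^e\zeta^f-h\Gamma_{ef}\big|\le Ch\big(r_*^{1/2}+n^{-1/2}\big).
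\end{equation}
The constants $c,C>0$ depend only on $m$.
\end{lemma}

\begin{proof}
Let $g^\alpha$ be the product of one row of $W$ with $u^\alpha$.
For $e=\alpha\beta$ and $r=r^e=2\sin(\theta/2)$, define
\[
g_e=\frac{g^\alpha-g^\beta}r,\qquad
\xi_e=\frac{\varphi_s(g^\alpha)-\varphi_s(g^\beta)}r,\qquad
\eta_e=\frac{\varphi_s(g^\alpha)+\varphi_s(g^\beta)}2 .
\]
Then $g_e\sim N(0,1)$ and $|\xi_e|\le\sqrt2|g_e|$.

\textbf{The deterministic factor.}
The formula of \citet{cho2009} gives
$\bE\varphi_s(g^\alpha)\varphi_s(g^\beta)=\cos\theta+3\kappa(\sin\theta-\theta\cos\theta)$.
Therefore
\[
a:=\bE\xi_e^2=1-2\kappa r\psi(r),\qquad\psi(r)=\frac{3(\sin\theta-\theta\cos\theta)}{r^3}.
\]
On $(0,2]$ we have $\psi\ge c$ and $\psi=1+O(r^2)$.
By Cauchy--Schwarz and Gaussian integration by parts, $a\ge(\bE\xi_eg_e)^2=(s_++s_-)^2/4\ge\frac12$.
Define $\chi(r)=(a^{-1/2}-1)/(\kappa r)$.
Then $\chi\ge\psi$ and $\chi=\psi\,(1+O(\kappa r))$, which gives the stated bounds on $\chi$.

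\textbf{The random factor.}
Let $\omega_1,\dots,\omega_4$ be the averages over the $n$ rows of the centered variables
\[
\xi_e^2/a-1,\qquad\xi_e\eta_e,\qquad\varphi_s(g^\alpha)^2-1,\qquad\varphi_s(g^\beta)^2-1 .
\]
These variables are uniformly subexponential, so $\bE|\omega|^k\le C_kn^{-k/2}$.
Let $\Omega$ be the event that $|\omega_i|\le\frac1{10}$ for all $i$ and all pairs.
Bernstein's inequality gives the bound on $\bP(\Omega^c)$.
Now use the identities
\[
(\tilde r^e)^2=\frac{|X^\alpha-X^\beta|^2-(|X^\alpha|-|X^\beta|)^2}{|X^\alpha||X^\beta|},\qquad
|X^\alpha|^2-|X^\beta|^2=2r\omega_2 .
\]
On $\Omega$ they give $(\tilde r^e)^2=ar^2\exp(-2\zeta^e)$, which is \eqref{eq:onestep}, with
\[
\zeta^e=-\frac12\log\left(1+\omega_1-\frac{4\omega_2^2}{a(\sqrt{1+\omega_3}+\sqrt{1+\omega_4})^2}\right)
+\frac14\log(1+\omega_3)+\frac14\log(1+\omega_4).
\]
The arguments of the logarithms lie in $[0.8,1.1]$ on $\Omega$.
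So $|\zeta^e|\le C|\omega|$, which gives the uniform and fourth moment bounds, and
\begin{equation}
\label{eq:taylor}
\zeta^e=\Big(-\frac{\omega_1}2+\frac{\omega_3+\omega_4}4\Big)
+\Big(\frac{\omega_1^2}4+\frac{\omega_2^2}{2a}-\frac{\omega_3^2+\omega_4^2}8\Big)+O(|\omega|^3)\quad\text{on }\Omega .
\end{equation}
Up to errors $O(n^{-3/2})$, it follows that $\bE\zeta^e$ is the mean of the quadratic part, and $\bE\zeta^e\zeta^f$ is the covariance of the linear parts.

\textbf{The moments.}
Put $g=g^1$.
Since $u^\alpha-u^\beta$ is orthogonal to $u^\alpha+u^\beta$, we have $|\bE gg_e|\le r_*$.
The Gaussians $\hat g_e=g_e-(\bE gg_e)g$ are jointly independent of $g$, with $\bE\hat g_e\hat g_f=\langle v_e,v_f\rangle+O(r_*^2)$.
Outside an event of probability $O(r_*)$, all $g^\alpha$ have the sign of $g$, and then $\xi_e=\varphi_s'(g)g_e$.
We may therefore replace $\xi_e$ by $\varphi_s'(g)\hat g_e$, each $\varphi_s(g^\alpha)$ by $\varphi_s'(g)g$, and $a$ by $1$.
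By Cauchy--Schwarz, this changes joint moments of order at most four by $O(r_*^{1/2})$.

Note that $\varphi_s'(g)$ is independent of $g^2$, with $\bE\varphi_s'(g)^2=1$ and $\bE\varphi_s'(g)^4=nh$.
Up to $O(r_*^{1/2})$, we find that $n\bE\omega_i^2=3nh-1$ for $i=1,3,4$, and $n\bE\omega_2^2=nh$.
The quadratic part of \eqref{eq:taylor} thus has mean $h/2+O(hr_*^{1/2})$.
The contribution of one row to the linear part becomes $\frac12\varphi_s'(g)^2(g^2-\hat g_e^2)$, and
\[
\frac14\,\bE\,\varphi_s'(g)^4(g^2-\hat g_e^2)(g^2-\hat g_f^2)
=\frac{nh}2\big(1+\langle v_e,v_f\rangle^2\big)+O(r_*^2).
\]
Dividing by $n$ proves \eqref{eq:moments}.
\end{proof}

\begin{lemma}[The Cubic Kernel]
\label{lm:cubic}
There are absolute constants $c,C>0$ such that the following holds for all $m\ge2$ and $D\in\mathcal E_m$.
If $d_{\min}$ and $d_{\max}$ are the smallest and largest distances between the points, then on $\one^\perp$,
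\begin{equation}
J+\Lambda G\succeq\frac\epsilon mI,\qquad
\Lambda(D)=Cd_{\max}\sqrt{\log m},\qquad\epsilon(D)=\frac{c\,d_{\min}^3}{(\log m)^{3/2}} .
\end{equation}
\end{lemma}

\begin{proof}
Translate the points so that $y^1=0$.
Fix $a\in\one^\perp$ and put $v=\sum_\alpha a_\alpha y^\alpha$, so that $|v|^2=m\,a^\top Ga$.
Let $g$ be a standard Gaussian vector, and set
\[
p_\alpha=\langle g,y^\alpha\rangle,\qquad b=\frac{d_{\min}}{\sqrt{2\log(2m)}},\qquad
R=\max_\alpha|p_\alpha|+2b,\qquad F(z)=\sum_\alpha a_\alpha|z-p_\alpha| .
\]
For $p,p'\in[-R,R]$, direct integration gives
\[
\int_{-R}^R|z-p||z-p'|\,dz=\tfrac13|p-p'|^3+2Rpp'+\tfrac23R^3 .
\]
Apply this to $p_\alpha,p_\beta$, multiply by $a_\alpha a_\beta$ and sum. The last term drops out.
Since $\bE|p_\alpha-p_\beta|^3=\sqrt{8/\pi}\,(D^{\alpha\beta})^{3/2}$ and $\bE R^2\le Cd_{\max}^2\log m$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:Fupper}
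\bE\int_{-R}^RF^2=\frac{\sqrt{8/\pi}}3\,m\,a^\top Ja+2\,\bE\big[R\langle g,v\rangle^2\big]
\le\frac{\sqrt{8/\pi}}3\,m\,a^\top(J+\Lambda G)a .
\end{equation}

For a lower bound, consider the second difference
\[
T(z)=\tfrac12\big(F(z+b)-2F(z)+F(z-b)\big)=\sum_\alpha a_\alpha\max(b-|z-p_\alpha|,0).
\]
It is supported in $[-R+b,R-b]$, so $\int_\bR T^2\le4\int_{-R}^RF^2$.
By Plancherel's theorem,
\[
\bE\int_\bR T^2=\frac1{2\pi}\int_\bR\Big(\frac{4\sin^2(b\omega/2)}{\omega^2}\Big)^2
\sum_{\alpha,\beta}a_\alpha a_\beta\exp(-\omega^2D^{\alpha\beta}/2)\,d\omega .
\]
The double sum equals $\bE|\sum_\alpha a_\alpha\ee^{\mathrm i\omega p_\alpha}|^2$, so it is nonnegative.
For $\omega\ge1/b$, the off-diagonal exponentials are at most $1/(2m)$, so it is at least $|a|^2/2$.
Restricting the integral to $[1/b,2/b]$ yields $\bE\int_\bR T^2\ge cb^3|a|^2$.
Together with \eqref{eq:Fupper}, this proves the lemma.
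\end{proof}

\end{document}
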